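# Uniform Block Average Cut: Local Search Can Take Exponential Time, but Only Through Ties in Block Area

Claude

*Autonomous unpublished manuscript*

## Abstract

The uniform block average cut (UBAcut) divides $N$ ordered samples into $K$ consecutive blocks so as to maximize the within-block affinity divided by the total block area. It is optimized by removing and reinserting one cut at a time. We study how long this search can run in the worst case.

Let $\kappa=\min\{K,N/K\}$ exceed an absolute constant. We construct a positive symmetric affinity matrix and an initial partition from which every improving sequence needs $\kappa^{\Omega(K)}$ moves to reach a local optimum. This is $2^{\Omega(N)}$ for a suitable $K=\Theta(N)$. For $N\ge K^3$ it is $K^{\Omega(K)}$, and it holds for all but a $K^{-1/2}$ fraction of the initial partitions.

In contrast, for every real matrix, only $O(N^{10}\log N)$ moves of an improving sequence can change the area. If cuts never jump over one another, our lower bound is therefore optimal up to the constant in the exponent and a factor polynomial in $N$. For unrestricted moves, it is optimal up to the constant in the exponent when $N\le K^{O(1)}$.

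## 1 Introduction

When samples arrive in order, as the frames of a video do, clustering amounts to finding consecutive diagonal blocks in an affinity matrix. The work Anonymous (n.d.) introduces UBAcut for this purpose and uses it in all of its real-data experiments. Its Algorithm 1 repeatedly removes a cut and reinserts it at the best position, much like the iterative replacement methods of Himberg et al. (2001). The quoted cost, $O(KN)$, is that of one sweep over the cuts once the block sums are tabulated. No bound on the number of sweeps is proved.

Long improving sequences are known for other objectives with a linear layout. Kaznatcheev et al. (2020) construct one for valued constraints on a path. Kaznatcheev & Volgering (2026) make every improving sequence from a given start exponentially long at pathwidth three. Heimann et al. (2026) treat problems in which each variable occurs in at most two constraints. Manthey & van Rhijn (2024) give an exponential sequence for the Hartigan–Wong method on the line, using a specially chosen order of moves.

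Those objectives are sums of separate terms, whereas UBAcut is a single ratio whose denominator couples all the blocks. The closest work on ratios that we know is Manthey et al. (2024), which proves PLS-hardness for densest cut in general graphs. Its reduction passes through odd bisections, where the moves preserve the denominator. We show that, for UBAcut, moves of this kind are unavoidable in any long run.

**Definition 1.1 (Tie).** A move is a *tie* if it leaves the sum of the squared block lengths unchanged. It may still increase the objective.

Ties are very restrictive. If a cut stays between its two neighbors, its only possible tie exchanges the lengths of two adjacent blocks. Our contributions are as follows.

1) We show that such exchanges can force $\kappa^{\Omega(K)}$ moves, under every rule for selecting improving moves, once $\kappa$ exceeds a constant.

2) We bound the number of moves that are not ties by a polynomial in $N$, independently of $K$ and of the weights. A small fixed change to the denominator then makes every run polynomial.

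3) We deduce that the exponent $K\log\kappa$ has the right order for cuts that do not jump, up to an additive $O(\log N)$. It also has the right order for unrestricted moves when $N\le K^{O(1)}$.

## 2 Review of Block-Diagonal Partition

Let $\mathbf W$ be a symmetric $N\times N$ matrix. A partition $t$ has cuts $0=t_0<t_1<\dots<t_K=N$ and blocks $(t_{k-1},t_k]$. Its *mass*, *area* and UBAcut value are

$$A(t)=\sum_{k=1}^K\ \sum_{i,j\in(t_{k-1},t_k]}w_{ij},\qquad Q(t)=\sum_{k=1}^K(t_k-t_{k-1})^2,\qquad h(t)=\frac{A(t)}{Q(t)}.$$

A *move* deletes one interior cut and inserts another. It is a *slide* if the new cut lies between the neighbors of the old one, and a *jump* otherwise.

Suppose a move merges blocks of lengths $a,a'$ and then splits a block into lengths $c,c'$. It changes $Q$ by $2(aa'-cc')$. For a slide we also have $a+a'=c+c'$, so a tied slide exchanges two adjacent lengths.

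An *ascent* is a sequence of moves, each of which strictly increases the objective. It is *complete* if no improving move remains at its end. We read Algorithm 1 of Anonymous (n.d.) as the intended maximization: each cut in turn goes to its best position, and stays if none is strictly better. Its run is then a complete ascent with at most $K-1$ moves per sweep.

## 3 Worst-Case Length of the Search

### 3.1 Moves That Change the Area

**Theorem 3.1.** For every real $\mathbf W$ and every $K$, an ascent contains $O(N^{10}\log N)$ moves that are not ties.

*Proof.* See Appendix A. □

The reason is that a move with $\Delta Q\ne0$ multiplies the distance from $h$ to $\Delta A/\Delta Q$ by a factor noticeably different from one. Only polynomially many values of $\Delta A/\Delta Q$ occur.

**Corollary 3.1.1.** An ascent without tied jumps, and in particular an ascent by slides, has $O\big((e\kappa)^KN^{10}\log N\big)$ moves.

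*Proof.* Consecutive tied slides only permute the lengths, so they visit at most $K!\le K^K$ partitions. Theorem 3.1 then settles the case $\kappa=K$. Otherwise, note that there are at most $(eN/K)^K$ partitions altogether. □

**Corollary 3.1.2.** Fix an integer $a\ge2$ and replace $Q$ by $Q+N^{-a}\sum_{k<K}t_k$. This changes the objective by a factor of at most $1+N^{1-a}$. For every real $\mathbf W$, every ascent of the new objective has $O(N^{10+a}\log N)$ moves.

*Proof.* See Appendix A. □

Unlike approximate local search (Orlin et al., 2004), this bound allows arbitrarily small improvements to be accepted. The argument also applies to unordered two-way cuts.

**Corollary 3.1.3.** Consider a graph with real edge weights, maximum degree $d$, and an even number $\nu$ of vertices. Every sequence of single-vertex flips that strictly decrease $\mathrm{cut}(S,\bar S)/(|S||\bar S|)$ has length $O(2^dd\,\nu^5\log\nu)$. The same holds for flips that strictly increase it.

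*Proof.* See Appendix A. □

### 3.2 Moves That Preserve the Area

Our main result shows that ties suffice to make the search very slow.

**Theorem 3.2.** There are absolute constants $c>0$ and $\kappa_0$ with the following property. If $\kappa=\min\{K,N/K\}\ge\kappa_0$, there is a symmetric $N\times N$ matrix of positive integers with $O(K\log N)$ bits each, on which every complete ascent from every partition with $t_1>K\sqrt\kappa$ has at least $\kappa^{cK}$ moves. The same holds if only slides are allowed.

*Proof.* See Appendix B. □

The construction stores a counter with $\Theta(K)$ digits, in base $\kappa^{\Theta(1)}$, in the order of the block lengths. The difficulty is that the mass of a block depends only on its endpoints, which reveal little about that order. We add blocks that travel back and forth and act as a clock. Each passage shifts the cuts to a new set of positions, where different exchanges are improving. The growth of the counter pays for the motion of the clock.

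**Corollary 3.2.1.** Algorithm 1 can require $2^{\Omega(N)}$ sweeps on UBAcut. If $K\ge\kappa_0$ and $N\ge K^3$, there is a matrix on which it requires at least $K^{cK-1}$ sweeps from all but a $K^{-1/2}$ fraction of the initial partitions.

*Proof.* For the first claim, take $K=\lfloor N/\kappa_0\rfloor$. For the second, $\kappa=K$. A uniformly random partition has a cut at any given interior position with probability at most $K/N$. Hence $\Pr(t_1\le K^{3/2})\le K^{-1/2}$. □

**Corollary 3.2.2.** Let $\kappa\ge\kappa_0$. The greatest possible length of an ascent by slides lies between $\kappa^{\Omega(K)}$ and $\kappa^{O(K)}N^{O(1)}$. If $N\le K^a$ for a fixed $a$, the greatest possible length of an unrestricted ascent is $\kappa^{\Theta(K)}$.

*Proof.* Combine Theorem 3.2 with Corollary 3.1.1 and with the bound $(eN/K)^K$ on the number of partitions. □

## 4 Conclusions

No rule for selecting improving moves makes the UBAcut search polynomial in the worst case, while removing ties from the denominator does. Our matrices are adversarial, and they do not contradict recovery in the planted model of Anonymous (n.d.). Their large entries are necessary: with integer weights in $[0,Y]$, each move gains at least $N^{-4}$, so an ascent has at most $N^4Y$ moves.

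One case remains open. When $N$ is superpolynomial in $K$, we do not know whether tied jumps permit substantially longer ascents than slides.

## References

Anonymous. Block-diagonal structure learning for subspace clustering. Manuscript under double-blind review, n.d.

R. Elsässer and T. Tscheuschner. Settling the complexity of local max-cut (almost) completely. In *ICALP*, 2011.

S. Heimann, H. P. Hoang, and S. Hougardy. Exponential local search in bounded-occurrence MAX-CSP. arXiv:2610.16898, 2026.

J. Himberg, K. Korpiaho, H. Mannila, J. Tikanmäki, and H. Toivonen. Time series segmentation for context recognition in mobile devices. In *ICDM*, 2001.

A. Kaznatcheev, D. A. Cohen, and P. G. Jeavons. Representing fitness landscapes by valued constraints to understand the complexity of local search. *Journal of Artificial Intelligence Research*, 69, 2020.

A. Kaznatcheev and W. Volgering. All ascents exponential from valued constraint graphs of pathwidth three. arXiv:2601.16156, 2026.

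B. Manthey and J. van Rhijn. Worst-case and smoothed analysis of the Hartigan–Wong method for k-means clustering. In *STACS*, 2024. arXiv:2309.10368.

B. Manthey, N. Morawietz, J. van Rhijn, and F. Sommer. Complexity of local search for Euclidean clustering problems. arXiv:2312.14916, 2024.

J. B. Orlin, A. P. Punnen, and A. S. Schulz. Approximate local search in combinatorial optimization. *SIAM Journal on Computing*, 33(5), 2004.

T. Radzik. Newton's method for fractional combinatorial optimization. In *FOCS*, 1992.

## Appendix

## A Proof of Theorem 3.1

Grouping moves into polynomially many types is familiar from smoothed analysis (Elsässer & Tscheuschner, 2011). The linear-programming step below adapts an argument of Goemans reported by Radzik (1992).

**Lemma A.1.** Let $A(\chi)=\langle\alpha,\chi\rangle$ on a subset of $\{0,1\}^p$, where $\alpha\in\mathbb R^p$, and let $Q$ take values in $\{1,\dots,U\}$. Consider a sequence along which $h=A/Q$ strictly increases. For each real $\lambda$, only $O(pU\log(2pU))$ steps have $\Delta Q\ne0$ and $\Delta A/\Delta Q=\lambda$.

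*Proof.* Such a step preserves $A-\lambda Q$, so

$$Q'(h'-\lambda)=Q(h-\lambda).$$

Since $h'>h$, both values lie strictly on the same side of $\lambda$. The distance to $\lambda$ shrinks by a factor of at least $1+1/U$ below $\lambda$, and grows by at least that factor above it.

Take the $s$ such steps on one side. Let $g_1>\dots>g_s>0$ be the distances at their starting points $\chi^1,\dots,\chi^s$. With one common sign,

$$g_i=\pm\Big(\lambda-\frac{\langle\alpha,\chi^i\rangle}{Q(\chi^i)}\Big),\qquad Ug_i\ge(U+1)g_{i+1}.$$

Now regard $(\lambda,\alpha)$ as $p+1$ unknowns, and add the inequality $g_s\ge1$. The system is feasible, by scaling the original values. After clearing denominators, its coefficients are integers of absolute value at most $2U^2$.

Cramer's rule, applied to a minimal face, gives a solution whose coordinates are at most $(p+1)!\,(2U^2)^{p+1}$ in absolute value. For that solution,

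$$(1+1/U)^{s-1}\le g_1\le(p+1)\,(p+1)!\,(2U^2)^{p+1}.$$

Taking logarithms proves the lemma. □

For Theorem 3.1, let $\chi$ indicate which intervals are blocks, so that $p,U\le N^2$. The pair $(\Delta A,\Delta Q)$ is determined by six positions: the deleted cut, the inserted cut, and their neighbors. There are thus $O(N^6)$ values of $\lambda$, each accounting for $O(N^4\log N)$ moves. □

For Corollary 3.1.2, use the integer denominator $N^aQ+\sum_{k<K}t_k\le2N^{a+2}$. A move changes the sum of the cuts by a nonzero amount smaller than $N$ in absolute value, so it changes this denominator. The same six positions determine the change, and the lemma gives the bound. The approximation factor follows from $\sum_{k<K} t_k\le N^2$ and $Q\ge N$. □

For Corollary 3.1.3, let $\chi$ indicate the cut edges, so that $p\le d\nu$ and $U\le\nu^2$. A flip changes $|S||\bar S|$ by an odd integer of absolute value less than $\nu$. The change in cut weight takes at most $2^d\nu$ values. Apply the lemma to the resulting $O(2^d\nu^2)$ ratios, negating the weights for minimization. □

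## B Proof of Theorem 3.2

We first work with vector-valued lengths and convert them to integers at the end.

A *tile graph* has vertices $(k,z)\in\mathbb Z\times\mathbb Z^d$, where $k$ is the *layer*. An edge from $(k,z)$ to $(k+1,z')$ carries the *tile* $z'-z$. A *word* is a path from the source $(0,0)$ to a designated sink, and we identify it with its sequence of tiles. Edge scores add along paths.

A *square* is a pair of distinct two-edge paths with the same ends. It is a *transposition* if its sides carry the same two tiles in opposite orders. A move in a tile graph replaces one side of a square by the other. Ascents are defined as before.

Fix integers $b\ge2$ and $m\ge1$. A graph is *narrow* if its tiles, and the differences between its vertices in any one layer, have coordinates of size $b^{O(1)}$. All implied constants are absolute.

### B.1 A Counter That Only Rearranges Tiles

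**Lemma B.1.** There are words $D_0,\dots,D_L$ in dimension four, with $L\ge b^m$ and $J=2m+O(b)$ tiles each, that satisfy the following. For $p\in\{0,1\}$, let $E_p$ be the union of the paths $D_i$ with $i\equiv p\pmod 2$.

1) The graph $E=E_0\cup E_1$ is narrow.

2) There are two sets $R_0,R_1$ of *rules*. A rule consists of a left and a right side. These are paths in $E$ with the same ends, the same multiset of tiles, and between $2$ and $\omega=O(b)$ edges. At most $b^{O(1)}$ rules start in each layer.

3) If $i<L$ and $i\equiv p$, then $D_i$ contains the left side of exactly one rule of $R_p$. Applying that rule gives $D_{i+1}$, which contains no left side from $R_p$.

4) There are edge scores $V_0,V_1$ on $E$ such that no rule of $R_p$ decreases $V_p$, and $V_p-V_{1-p}=1$ on every word of $E_p$.

*Proof.* The *tape* consists of $m+b$ blanks $(1,0,0,0)$ and of markers $z=1,\dots,m$. Marker $z$ is the tile $(0,1+(z\bmod 2b),0,0)$. It represents the digit $d_z\in[0,b]$ when it has $z+d_z$ blanks on its left.

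A *head* of $s=2(6b+1)$ consecutive tiles is inserted in the tape. One of these is the *star* $(0,0,1,1)$, and the others are $(0,0,1,0)$. The place of the star within the head encodes a parity bit and one of the states below, with $z$ stored modulo $2b$.

Let $\beta$ be the number of blanks to the left of the head. Every step flips the parity bit and acts as follows.

- **home:** If $\beta>0$, move left across one tile. Otherwise enter seek$(1)$.
- **seek$(z)$:** If the next tile is marker $z$, enter push$(z)$. Otherwise move right across one tile.
- **push$(z)$:** Move right across one tile, together with marker $z$. If that tile is a blank, enter home when the new digit satisfies $d_z<b$, and pull$(z)$ when $d_z=b$.
- **pull$(z)$:** If $\beta>z$, move left across one tile, together with marker $z$. Otherwise enter seek$(z+1)$.

Start at the left end in state home, with parity zero and all digits zero. The procedure counts in base $b$. Stop after $b^m-1$ increments. Each increment takes at least two steps, so $L\ge b^m$.

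*Narrowness.* A prefix with $\beta$ blanks contains every marker $z<\beta-b$ and no marker $z>\beta$. Two prefixes of equal length therefore differ in $O(b)$ tiles, which proves 1).

*Rules.* In every state indexed by $z$ we have $-1\le\beta-z\le b$, so $\beta$ and $z\bmod2b$ determine $z$. Likewise, the edge carrying a marker determines its index and its digit.

For each step $i$, take as a left side the path consisting of the head, one tile on its left and two on its right, omitting tiles beyond the ends. Take its replacement as the right side, and put the rule in $R_{i\bmod2}$. The left side determines the position of the head, its state, its parity and $\beta$, and hence the step. This proves 3). A rule is specified by its first vertex, the star's place and at most three tape tiles, which gives 2).

*Scores.* Let $C=\sum_zb^{z-1}d_z+H$, where

$$H=\begin{cases}0&\text{in home},\\ b^{z-1}&\text{in seek}(z)\text{ and push}(z),\\ (z+b-\beta)\,b^{z-1}&\text{in pull}(z).\end{cases}$$

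The step from home to seek$(1)$ raises $C$ by one, and all other steps preserve it.

Rank the states in the order seek$(1)$, push$(1)$, pull$(1)$, seek$(2),\dots,$ home. Let $j$ be the number of tape tiles to the left of the head. Put $\psi=3J\cdot\mathrm{rank}+j$ in seek and push, and $\psi=3J\cdot\mathrm{rank}-j$ otherwise. Every step that preserves $C$ raises $\psi$. For an integer $Z$ exceeding the range of $\psi$, every step therefore raises $V=ZC+\psi$ by at least one.

The function $V$ is a sum of edge scores. Each digit term is determined by the edge of its marker, while $H$ and $\psi$ are determined by the edge of the star.

Obtain $V_p$ by adding one to each star edge of parity $p$. Then no rule of $R_p$ decreases $V_p$. Every word of $E_p$ contains exactly one star, because the fourth coordinate of the sink is one, and that star has parity $p$. This proves 4). □

### B.2 Applying the Rules by Transpositions

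We next run the counter in a graph that changes periodically. Indices of graphs and scores are taken modulo $2n$.

**Lemma B.2.** There are an integer $4\le n\le b^{O(1)}$, scored tile graphs $(G_r,\varphi_r)_{r\in\mathbb Z_{2n}}$ in dimension six, and words $X_0,\dots,X_{L'}$ with $L'\ge b^m$. The graphs have a narrow union and a common sink in layer $M=2J$, and the following hold.

(a) Every square of each $G_r$ is a transposition.

(b) Each $X_r$ is a word of $G_r$. For $r<L'$, every complete ascent in $G_r$ from $X_r$ ends at $X_{r+1}$.

(c) Each move of such an ascent gives up two edges. The first of them, if $r$ is even, or the second, if $r$ is odd, is absent from $G_{r+1}$.

(d) Each $G_r\cap G_{r+1}$ contains a word. If $\gamma_r$ is the minimum of $\varphi_{r+1}-\varphi_r$ over its words, then $\sum_{r\in\mathbb Z_{2n}}\gamma_r\ge1$.

*Proof.* Before the $k$-th tile of every word of $E$, insert the *flag* $F_k=(1,k\bmod\omega)$, using two new coordinates and score zero. This turns $E,E_0,E_1$ into graphs $P,P_0,P_1$. The graph $P$ has no squares, since one of any two consecutive edges is a flag fixed by its layer.

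Divide each $R_p$ into $b^{O(1)}$ *batches*. Within a batch, the rules start in distinct layers of $E$ that are congruent modulo $\omega$, so they do not overlap. One period processes the batches of $R_0$ with scores $V_0$ on $P$, and then those of $R_1$ with scores $V_1$. We call each $G_r$ a *round*. The rounds below are built simultaneously for all rules of a batch.

*Notation for one rule.* With flags inserted, its two sides read $FU$ and $FU'$, where $F=F_k$. Write $u_0,\dots,u_\ell$ for the vertices of $U$, so that $\ell\ge3$. For a vertex $v$, let $v^-$ be the vertex from which the tile $F$ leads to $v$. The rule thus starts at $u_0^-$.

Consider a nonempty path from $u_0^-$ that uses unflagged tiles and the flags $F_{k+1},\dots,F_{k+i}$, with $0\le i<\omega$. Its endpoint is not in $P$. Otherwise $F_{k+1}+\dots+F_{k+i}=F_k+\dots+F_{k+j}$ for some $j\ge0$. This forces $i=j+1$ and $F_{k+i}=F_k$, which is impossible. All vertices added below are therefore new.

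For a tree $S\subset P$ rooted at $u_0$ and lying within the layers of $U$, its *ladder* consists of:

- a copy $u^-\to v^-$, with the same score, of each edge $u\to v$ of $S$;
- a *rung* $v^-\to v$, with score zero, for each vertex $v$ of $S$.

The rung at the root is already an edge of $P$.

The only squares in $P$ with ladders attached are those that move $F$ across an edge of $S$. Indeed, a new vertex has one predecessor and only one successor in $P$. A square with both middle vertices in $P$ would therefore lie in $P$. A square with a new middle vertex $v^-$ must start at its parent $u^-$, end at $v$, and have $u$ as its other middle vertex.

*Working rounds.* Let $\epsilon>0$ be small. For each round we also specify an *exit graph*.

1) **Probe.** Let $S$ consist of all edges of $P$ leaving $u_0,\dots,u_{\ell-1}$. Use $P$ and the ladder of $S$, and give each rung a bonus of $\epsilon$ times its depth in $S$. If the word passes through $u_0$, then $F$ moves right until it reaches a leaf. That leaf is $u_\ell$ exactly when the word contained the left side of the rule. The exit graph omits all rungs at non-leaves, including the root.

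2) **Retract.** Use the same graph. Give each rung a bonus of $-\epsilon$ times its depth, except that the rung at $u_\ell$ gets $+\epsilon$. A flag at $u_\ell$ stays, and a flag at any other leaf returns to the root. The exit graph is $P$ together with a *bypass*, the path from $u_0^-$ to $u_\ell$ that reads $UF$.

3) **Shuffle.** Transform $U$ into $U'$ by at most $\ell^2$ adjacent transpositions of unequal tiles, keeping the flags in order. Use one round for each transposition. Its graph is $P$ with the old and new bypasses, and its only square is between those bypasses. Their common last edge has score $V_p(U)$, and their other edges have score zero. The edge entering the new middle vertex gets a bonus of $\epsilon$. The exit graph is $P$ with the new bypass. A rule that finishes early keeps its bypass until the rest of the batch has finished.

4) **Return.** Use $P$ and the ladder of $U'$, and give each rung a bonus of $-\epsilon$ times its depth. The flag returns to the root. The exit graph is $P$.

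Together, these rounds apply the rule if its left side is present, and otherwise restore the word.

*Idle rounds.* Exit graphs contain no squares, and each is contained in the graph of the next working round. Follow every working round by one or two idle rounds that use its exit graph and its scores.

After the last batch of $R_p$, add two idle rounds with graph $P_{1-p}$. The first has scores $V_p$ and the second has scores $V_{1-p}$. Choose the numbers of idle rounds so that probes have even index, retractions and returns have odd index, and the period is even. The period is $b^{O(1)}$.

*Verification.* Properties (a) and (b) follow from the description and from Lemma B.1(3).

For (c), a probe move gives up a non-leaf rung as its first edge. A retraction or return move gives up, as its second edge, a rung missing from the exit graph. A shuffle move gives up two edges that are both missing from it.

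For (d), each intersection contains one of the $X_r$, since $L\ge2$ and so the run covers a full period. First ignore the bonuses. During a batch, the scores of common edges change only on a bypass, which a word uses entirely or not at all. The score of the bypass stays $V_p(U)$ until it becomes $V_p(U')\ge V_p(U)$. Each of the two changes from $V_p$ to $V_{1-p}$ gains one, by Lemma B.1(4).

The total bonus of a word is at most $\epsilon M$ in absolute value. Hence $\sum_r\gamma_r\ge2-4n\epsilon M$, and we take $\epsilon=1/(4nM)$. □

### B.3 A Clock

We now combine the rounds into one fixed graph.

**Lemma B.3.** There is a narrow scored tile graph in dimension nine, with words of $M+n$ tiles, in which every square is a transposition. It has a word from which every complete ascent makes at least $b^m$ moves.

*Proof.* Add a constant to the first-layer edges of each $G_r$ so that all the $\gamma_r$ become equal. By (d), we may then scale the scores so that $\gamma_r\ge M+n$. Neither operation changes the ascents within a round.

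*The graph.* Let $f(i)=(i\bmod n,\ (i\bmod n)^2)$. Introduce *clock tiles* $c_i=(1,f(i+1)-f(i))$, for $i\in\mathbb Z_n$, in three new coordinates. Distinct cyclic intervals $I\subseteq\mathbb Z_n$ have distinct sums $\sum_{i\in I}c_i$. Indeed, the first coordinate gives the size, and the pair $(j-i,j^2-i^2)$ determines $i$ and $j$ when $i\ne j$.

We may therefore name vertices by pairs $(I,v)$, with $v$ a vertex of the rounds. Place a copy of $G_{2y-1}$ at $I=\{y\}$ and a copy of $G_{2y}$ at $I=\{y,y+1\}$. A clock edge keeps $v$ fixed and enlarges the cyclic interval $I$ by one element. The allowed clock edges are as follows.

- The first clock edge occurs at the source $v$ and has score zero.
- The second, called the *runner*, joins copies of two consecutive rounds $G_r$ and $G_{r+1}$. It is allowed at each vertex $v$ on a word of $G_r\cap G_{r+1}$.
- For $j\ge3$, the $j$-th clock edge occurs at the sink $v$. For $j<n$ it has score $-(n-j)$ if it extends $I$ downward, and zero if it extends $I$ upward. The last has score zero.

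For even $r$, the copy of $G_{r+1}$ is to the left of the runner, and we call rightward *forward*. For odd $r$, that copy is to the right, and leftward is forward. In both cases, a forward step transfers one edge from the copy of $G_r$ to the copy of $G_{r+1}$.

Let $\delta_r(v)$ be the distance in $G_r\cap G_{r+1}$ from the runner's starting end to $v$, travelling forward, with edge weights $\varphi_{r+1}-\varphi_r-1$. Give the runner at $v$ the score $-\delta_r(v)$. This is zero at the starting end and at most $-n$ at the other end.

*The squares.* The graph is narrow. Its squares are of four kinds, all transpositions.

1) Squares within a copy of a round.

2) Steps of the runner across an edge. A forward step gains at least one, by the definition of $\delta_r$.

3) *Turns*, which exchange the runner at the end of its passage with the adjacent clock tile and start the next passage. At the left end, $\emptyset,\{y\},\{y,y+1\}$ becomes $\emptyset,\{y+1\},\{y,y+1\}$. At the right end, a turn is available when the third clock edge extends upward. A turn gains at least $n-(n-3)>0$.

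4) Exchanges of clock edges $j$ and $j+1$, for $3\le j<n$. Changing edge $j$ from downward to upward gains one.

The reverses of the moves in 2)–4) lose score, so they never occur in an ascent.

*The invariant.* Start with $X_0$ in the copy of $G_0$, the runner at the left end about to begin passage $0$, and the later clock edges upward. During passage $r<L'$, the runner divides the path through the rounds into a *new part* in $G_{r+1}$ and an *old part* in $G_r$. We claim that the runner lies on a vertex of $X_{r+1}$ and that:

- (I) the portion of $X_{r+1}$ behind the runner, joined to the old part, is reachable from $X_r$ by an ascent in $G_r$;
- (II) the new part, joined to the portion of $X_{r+1}$ ahead of the runner, is reachable from $X_{r+1}$ by an ascent in $G_{r+1}$.

These hold initially, and moves of kinds 1) and 4) preserve them.

Suppose the runner crosses an edge $e$. In the word of (I), both $e$ and all the edges behind it belong to $G_{r+1}$. By (c), no continuation of that ascent changes these edges. By (b), a complete continuation ends at $X_{r+1}$. Thus $e$ is an edge of $X_{r+1}$, and both claims persist.

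At a turn, (II) becomes (I) for the next passage, and the new (II) is trivial.

*The ascent cannot stop early.* If the word of (I) is not $X_{r+1}$, it has an improving move by (b). By (c), that move lies wholly in the old part, so it is available.

If the word is $X_{r+1}$, the runner can advance unless it has reached the end. At the left end, it can turn. At the right end, it can turn unless the third clock edge is downward. In that case, the last downward edge with index below $n$ admits a move of kind 4).

Every complete ascent therefore finishes all $L'\ge b^m$ passages. □

### B.4 The Affinity Matrix

Take $m=\lfloor K/8\rfloor$ and $b=\lfloor\kappa^{c_1}\rfloor$, where $c_1>0$ is a small absolute constant and $\kappa_0$ is large. The words of Lemma B.3 then have $4m+b^{O(1)}\le K-1$ tiles. Append a fixed path of zero tiles to make this exactly $K-1$. Scale the edge scores and add a common constant so that all are positive integers, and let $\Sigma$ be their sum.

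*Positions.* Let $\Delta=b^{O(1)}$ bound the coordinates in the definition of narrowness, and put $\rho=2\Delta+1$. Place the vertex $(k,z)$ at the integer

$$2\rho^9k+\pi(z),\qquad\text{where }\pi(z)=\sum_{i=1}^9z_i\rho^{i-1}.$$

For $0<\|z\|_\infty\le\Delta$, we have $0<|\pi(z)|<\rho^9/2$. Vertices in one layer therefore get distinct positions. Two vertices in consecutive layers differ by a tile and two within-layer differences, so their positions differ by between $\rho^9/2$ and $7\rho^9/2$.

The layers are thus placed in order. The sink is at a position $N'\le4\rho^9K\le K\sqrt\kappa$, provided $c_1$ is small enough. The length of an edge depends only on its tile, so a transposition preserves the area.

*Block masses.* Let $v_0=0,v_1,\dots,v_{K-1}=N'$ be the positions along the starting word of Lemma B.3. Put $\Gamma_0=1$ and $\Gamma_{k+1}=N^2(\Gamma_k+\Sigma)+1$. Prescribe the mass of the block $(i,j]$ as

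$$g(i,j)=\begin{cases}\text{its edge score}&\text{if }i\to j\text{ is an edge},\\ \Gamma_k&\text{if }i=v_k\text{ and }j>N',\\ 0&\text{if }i>N',\\ -\Gamma_K&\text{otherwise.}\end{cases}$$

With $g(i,i)=0$, these masses are realized by $w_{jj}=g(j-1,j)$ and, for $j\ge i+2$,

$$w_{i+1,j}=w_{j,i+1}=\tfrac12\big[g(i,j)-g(i+1,j)-g(i,j-1)+g(i+1,j-1)\big].$$

Doubling the entries and adding a common constant makes them positive integers. This changes $h$ by an increasing affine map, so we may analyze the masses $g$ directly. Every score and scaling factor above is $N^{O(K)}$, which gives the bound on the number of bits.

*Ascents.* A partition containing a block of mass $-\Gamma_K$ has negative value. Every other partition has positive value. It follows $k$ edges from the source to $v_k$, for some $k$, and has all its later cuts beyond $N'$. Call $k$ its *level*. By the choice of the $\Gamma_k$, a higher level always gives a higher value.

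A partition with $t_1>K\sqrt\kappa$ has level zero. Along an ascent from it, the value stays positive and the level never falls. Each move must therefore do one of three things:

1) move a cut within the region beyond $N'$;

2) raise the level by inserting $v_{k+1}$;

3) replace one side of a square in the first $k$ edges.

A move of the third kind preserves $Q$, so it improves $h$ exactly when it improves the graph score. Consequently, the first $k$ edges, completed by $v_k,\dots,v_{K-1}$, always form a word reached from the starting word by a graph ascent.

If $k<K-1$, sliding $t_{k+1}$ to $v_{k+1}$ is improving. If $k=K-1$, every improving graph move is an improving slide. Hence a complete ascent, whether by arbitrary moves or by slides, contains a complete graph ascent. By Lemma B.3, it has at least $b^m\ge\kappa^{cK}$ moves, for an absolute constant $c>0$. □
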